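# Completing censored data for variable importance: how many prediction functions can one dataset serve?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With uncensored outcomes, one empirical distribution can be used to evaluate any number of prediction functions. Under right censoring, its efficient and doubly-robust counterpart is a signed measure. We show that an ordinary dataset can take its place. Given $n$ observations and $M=o(n)$ arbitrary bounded prediction functions learned on separate data, the censored event times can be filled in so that the complete-data AUC, Brier score, survival time MSE and C-index of all $M$ functions match their one-step estimates up to $o_P(n^{-1/2})$. This requires conditionally independent censoring, positivity, the usual second-order remainder condition and a logarithmic rate of nuisance convergence. Conversely, suppose that censoring is non-negligible and that the fitted event and censoring laws have relative errors at most $a$ and $b$. For the worst list of $M$ prediction functions, the minimax error of a Brier score computed from one estimated probability distribution is of order
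$$n^{-1/2}+ab+\min\big[a,\ b,\ \{\log(2+M/n)/n\}^{1/2}\big].$$
When $ab\ll n^{-1/2}\ll\min(a,b)$, the condition $M=o(n)$ is necessary as well as sufficient for uniform equivalence with the one-step estimator. For plug-in Brier score importance of all groups of $p$ features, the worst-case transition for completed datasets occurs at $p\sim\log_2 n$.

## 1. Introduction

Intrinsic variable importance compares the best predictive performance attainable with and without a group of features. For uncensored data, Williamson et al. (2023) showed that it can be estimated efficiently by learning the prediction functions on one part of the sample and evaluating them under the empirical distribution of another. The same evaluation data serve for every feature group and predictiveness measure.

In HIV vaccine trials and other prospective studies, outcomes are right-censored, and investigators may wish to compare many feature groups over several time horizons. Wolock et al. (2025) handled censoring by debiasing an estimator of the joint distribution of the covariates and event time, and then substituting it into each predictiveness measure. Their estimator is efficient and doubly-robust, but it is not a probability distribution. For instance, it can assign a negative survival probability to a small subgroup. This raises the question of whether censoring really forces the analyst out of the complete-data framework, or whether the debiasing could be carried by a single imputed dataset.

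Several methods produce proper distributions with good plug-in behavior. Targeted learning does so for chosen parameters (van der Laan and Rubin, 2006). Sieve and kernel methods serve many parameters under smoothness or Donsker-type conditions (Qiu et al., 2021; Cho et al., 2024; van der Laan et al., 2024). Balanced imputation removes the imputation variance of specified totals (Chauvet et al., 2011), and Han and Ding (2026) show that regression imputation can be efficient and doubly-robust for an average treatment effect. These results do not cover a long, unstructured list of black-box prediction functions. In the other direction, Bickel and Ritov (2003) and Ritov et al. (2014) show that a rate-optimal function estimator cannot be a root-$n$ plug-in for all linear functionals. That obstruction does not apply here, since we do not ask for a good density estimate.

In this paper, we determine how many prediction functions one distribution can serve. We show that:

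(i) a single completion of the censored times reproduces the one-step analysis of any $o(n)$ prediction functions to first order;

(ii) no estimated probability distribution improves this threshold in the worst case, and the minimax rate can be identified for every list size;

(iii) the resulting limit applies to variable importance itself once the number of features exceeds $\log_2n$ by a fixed factor.

The positive result is related to discrepancy theory. As in the theorem of Spencer (1985), the logarithmic factor suggested by a union bound is absent. Our main tool is a maximal inequality with an $\ell_1$ offset, which serves both to remove negative mass and to round fractional imputations to single event times.

## 2. Problem setup

### 2.1. Data structure and notation

Let $X\in\mathcal X\subset\mathbb R^p$ be a covariate vector, $T>0$ an event time and $C>0$ a censoring time. Fix a horizon $\tau$. We recode $T$ as $\infty$ when $T>\tau$, and $C$ as $\infty$ when $C\ge\tau$. Thus $T$ lies in $\mathcal T:=(0,\tau]\cup\{\infty\}$. We observe $n\geq2$ independent copies of $Z=(X,Y,\Delta)$, where $Y=T\wedge C$ and $\Delta=1(T\le C)$. A participant known to be event-free at $\tau$ has $(Y,\Delta)=(\infty,1)$.

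Throughout, $T$ and $C$ are conditionally independent given $X$. An observed-data law $P$ is then specified by the law $Q$ of $X$ and the conditional laws $F$ of $T$ and $\Gamma$ of $C$. We write
$$S(t\mid x):=F((t,\infty]\mid x),\qquad G(t\mid x):=\Gamma([t,\infty]\mid x),$$
and denote the law of $(X,T)$ by $H_P$. A subscript $0$ marks the truth and a hat marks a fitted nuisance.

The fitted laws $\hat F,\hat\Gamma$ and a list $\mathcal F$ of at most $M$ measurable prediction functions are treated as fixed. They are fixed, for example, conditionally on the training folds in cross-fitting.

We write $\mu g:=\int g\,d\mu$, let $\delta_t$ be the point mass at $t$, and set $\mathrm{rms}_P(\xi):=(E_P\xi^2)^{1/2}$. Unless otherwise stated, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the number $\eta\in(0,1)$ introduced below.

### 2.2. Predictiveness and the one-step estimator

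We consider the four measures studied by Wolock et al. (2025). With $D(t):=1(t>\tau)$ and independent pairs $(X_1,T_1),(X_2,T_2)$ drawn from $H$, they are as follows.

| Measure | $V(f,H)$ |
|---|---|
| AUC | $\mathrm{pr}\{f(X_1)>f(X_2)\mid T_1\le\tau<T_2\}$ |
| Brier score, $0\le f\le1$ | $-E\{f(X_1)-D(T_1)\}^2$ |
| Survival time MSE, $0\le f\le\tau$ | $-E\{f(X_1)-T_1\wedge\tau\}^2$ |
| C-index | $\mathrm{pr}\{f(X_1)>f(X_2)\mid T_1<T_2,\ T_1\le\tau\}$ |

Each is a ratio $V_1(f,H)/V_2(H)$ of integrals against $H$ or $H\otimes H$, and so is also defined for signed $H$. Variable importance is a difference between two maximal values of $V$, taken over functions of nested sets of features.

Fix $x$ and suppress it from the notation. Let $F^u$ be $F$ conditioned on $(u,\infty]$, or $\delta_\infty$ if that set is null. Let $W(u):=1/\Gamma((u,\infty])$. The conditional law of $T$ given $Z$ is $\nu_Z:=\delta_Y$ if $\Delta=1$, and $\nu_Z:=F^Y$ otherwise. The doubly-robust censoring transformation (Robins and Rotnitzky, 1992; Rubin and van der Laan, 2007) is the signed measure
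$$K_Z:=\nu_Z+\int_{(0,Y)}(\nu_Z-F^u)\,W(du).\tag{1}$$
It has mass one, and total variation at most $2/G(\tau)$. With fitted nuisances, it gives the one-step estimator
$$H_n^*:=\frac1n\sum_{i=1}^n\delta_{X_i}\otimes\hat K_{Z_i}.$$
Integration by parts in (1) shows that this is the fold-specific estimator of Wolock et al. (2025).

## 3. Estimation from a completed dataset

### 3.1. Overview

**Definition 1.** A *completion* is a vector $(\tilde T_1,\dots,\tilde T_n)\in\mathcal T^n$ such that $\tilde T_i=Y_i$ if $\Delta_i=1$ and $\tilde T_i>Y_i$ if $\Delta_i=0$. We identify it with the empirical distribution of the pairs $(X_i,\tilde T_i)$.

A completion uses no weights and changes no observed value. We compare distributions using the seminorm
$$\|H\|_{\mathcal F}:=\max_{f\in\mathcal F}\ \sup_{y\in\mathbb R,\ t_0\in\mathcal T}\big|H\{(x,t):f(x)\le y,\ t\le t_0\}\big|.$$
The procedure has three steps.

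**Step 1.** Learn $\hat F$, $\hat\Gamma$ and $\mathcal F$ on training data, and compute $H_n^*$ on the evaluation data.

**Step 2.** Choose a completion $\tilde H_n$ that minimizes $\|\tilde H_n-H_n^*\|_{\mathcal F}$ to within $1/n$.

**Step 3.** Report the complete-data statistics $V(f,\tilde H_n)$, $f\in\mathcal F$, and their differences.

For discrete $\hat F$, the Appendix gives a linear programming alternative to Step 2 with the same guarantees.

Exact agreement with $H_n^*$ can be impossible even when $M=1$, because $H_n^*$ has negative mass. The true event times form a completion, but comparison with them bounds the minimum only by order $\{\log(2M)/n\}^{1/2}$. This is not $o(n^{-1/2})$ for any $M$.

### 3.2. Efficiency

**Condition 1.** For all $x$, $G_0(\tau\mid x)\ge\eta$ and $\hat G(\tau\mid x)\ge\eta$.

Let $K_{0,Z}$ denote (1) under the true nuisances, and define
$$r_{1,n}:=\mathrm{rms}_{P_0}\Big\{\sup_t\big|(\hat K_Z-K_{0,Z})(0,t]\big|\Big\},$$
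$$r_{2,n}:=\sup_t\int\big|E_{P_0}\{\hat K_Z(0,t]\mid X=x\}-F_0((0,t]\mid x)\big|\,Q_0(dx).$$
These are the first-order nuisance error and the doubly-robust remainder. They are analyzed in Lemmas 4 and 2, respectively, of Wolock et al. (2025). Finally, set
$$\zeta(r):=\min\big[r^{1/9},\ \{\log(2+r)\}^{1/2}\big].$$

**Theorem 1 (completion).** *Under Condition 1, for every list $\mathcal F$ of at most $M$ prediction functions,*
$$\mathrm{rms}_{P_0}\big(\|\tilde H_n-H_n^*\|_{\mathcal F}\big)\lesssim\frac{\zeta(M/n)}{n^{1/2}}+\Big(r_{1,n}+\frac1n\Big)\Big\{\frac{\log(Mn)}n\Big\}^{1/2}+r_{2,n}.$$

**Corollary 1 (equivalence).** *Suppose that Condition 1 holds, $M=o(n)$, $r_{1,n}=o\{(\log n)^{-1/2}\}$ and $r_{2,n}=o(n^{-1/2})$. For each of the four measures, provided $V_2(H_0)>0$,*
$$\max_{f\in\mathcal F}|V(f,\tilde H_n)-V(f,H_n^*)|=o_P(n^{-1/2}).$$
*The same conclusion holds for $V_1$ and $V_2$ separately.*

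If $r_{1,n}$ and $r_{2,n}$ depend on random training data, conditioning shows that these rates need only hold in probability. Completing each of a fixed number of folds therefore changes all of the cross-fitted importance estimates by $o_P(n^{-1/2})$, simultaneously. Whenever the one-step estimate is efficient, for example under Theorem 4 of Wolock et al. (2025), so is the complete-data estimate. This covers all $2^p$ feature groups when $2^p=o(n)$.

Double robustness is also inherited. Since $r_{1,n}$ is always bounded, the bound in Theorem 1 tends to zero whenever $r_{2,n}\to0$ and $\log M=o(n)$.

## 4. Limits for probability distributions

### 4.1. Minimax rates

We now allow any estimator $\tilde H$ whose values are probability distributions on $\mathcal X\times\mathcal T$. It may be randomized, and it may use $\mathcal F$, the fitted nuisances and the error levels below. Examples include multiple imputation, normalized nonnegative weighting, targeted substitution estimators and Bayesian posterior means. In this section, $V$ is the Brier score.

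We adopt the structure-agnostic viewpoint of Balakrishnan et al. (2023). For $a,b\in[0,1/2]$, let $\mathcal M(a,b)$ contain the laws with arbitrary $Q$ and
$$\Big|\frac{dF}{d\hat F}(\cdot\mid x)-1\Big|\le a,\qquad\Big|\frac{d\Gamma}{d\hat\Gamma}(\cdot\mid x)-1\Big|\le b\qquad\text{for all }x.$$
The next condition excludes degenerate fits, including those under which censoring hides no events.

**Condition 2.** The set $\mathcal X$ carries a nonatomic probability law. For all $x$, each of $\hat S(\tau\mid x)$, $\hat G(\tau\mid x)$ and the fitted probability of $\{C<T\le\tau\}$ given $X=x$ is at least $\eta$.

Define
$$\mathcal R_n:=\sup_{|\mathcal F|\le M}\ \inf_{\tilde H}\ \sup_{P\in\mathcal M(a,b)}\ \max_{f\in\mathcal F}\ \mathrm{rms}_P\{V(f,\tilde H)-V(f,H_P)\}.$$
Let $\mathcal R_n^\pm$ be the same quantity with signed measures allowed. The maximum over $f$ lies outside the expectation, so the criterion itself contains no penalty for multiplicity.

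**Theorem 2 (minimax rate).** *Under Condition 2, for all $n\ge2$, $M\ge1$ and $a,b\in[0,1/2]$,*
$$\mathcal R_n\asymp n^{-1/2}+ab+\min\Big[a,\ b,\ \Big\{\frac{\log(2+M/n)}n\Big\}^{1/2}\Big],\qquad\mathcal R_n^\pm\asymp n^{-1/2}+ab.$$

The rate for $\mathcal R_n^\pm$ is the familiar doubly-robust benchmark. The three entries of the minimum are attained, in order, by random imputation from $\hat F$, by inverse weighting, and by the completion in Step 2.

To describe first-order equivalence, define $\mathcal E_n$ as $\mathcal R_n$, but with $V(f,H_n^*)$ in place of $V(f,H_P)$.

**Theorem 3 (sharp threshold).** *Let $M$, $a$, $b$ and the fitted laws vary with $n$, with Condition 2 holding for fixed $\eta$. Suppose that $n^{1/2}ab\to0$ and $n^{1/2}\min(a,b)\to\infty$. Then $n^{1/2}\mathcal E_n\to0$ if and only if $M=o(n)$.*

In this range of nuisance errors, a probability distribution can thus match the one-step estimator for $o(n)$ prediction functions. It retains the root-$n$ rate for $O(n)$ of them. For worst-case lists, it loses that rate as soon as $M/n\to\infty$.

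### 4.2. Variable importance

The lists used in variable importance consist of approximations to oracle prediction functions, and one might hope that this structure avoids the lower bound. In general it does not.

For $s\subset\{1,\dots,p\}$, let
$$\psi_s(P):=\mathrm{var}_P\big[E_P\{D(T)\mid X_s\}\big].$$
This is the gain in oracle Brier score from using $X_s$ rather than no features. Given a fitted law $\hat P=(\hat Q,\hat F,\hat\Gamma)$, set
$$\hat f_s:=E_{\hat P}\{D(T)\mid X_s\},\qquad\hat\psi_s(H):=V(\hat f_s,H)-V(\hat f_\emptyset,H).$$
Let $\mathcal M_n$ be the subset of $\mathcal M(n^{-1/4},n^{-1/4})$ on which also $|dQ/d\hat Q-1|\le n^{-1/4}$.

**Theorem 4 (importance of all feature groups).** *Fix $\kappa>0$. For all sufficiently large $n$ and all $p$ with $(1+\kappa)\log_2n\le p\le n^{1/2}$, there are a finite set $\mathcal X\subset\mathbb R^p$ and a fitted law $\hat P$ with $\hat G(\tau\mid x)=1/2$ such that*
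$$\sup_{P\in\mathcal M_n}\max_s\ \mathrm{rms}_P\{\hat\psi_s(H_n^*)-\psi_s(P)\}\lesssim n^{-1/2},$$
*whereas every probability-valued estimator $\tilde H$ whose covariate marginal is the empirical distribution satisfies*
$$\sup_{P\in\mathcal M_n}\max_s\ \mathrm{rms}_P\{\hat\psi_s(\tilde H)-\psi_s(P)\}\gtrsim(p/n)^{1/2}.$$
*The completion in Step 2, applied to the $2^p$ functions $\hat f_s$, attains the latter rate. The constants depend only on $\kappa$.*

The lower bound covers every imputation method and every updated conditional survival model evaluated at the observed covariates.

## 5. Concluding remarks

Under the conditions of Corollary 1, debiasing for censoring can be carried out as a preprocessing step that returns one uncensored dataset per fold. The cost of doing so is governed by the ratio of the number of prediction functions to the sample size. No smoothness of these functions is needed.

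There are three limitations. First, the completion reproduces point estimates only, so standard errors must still come from the observed-data influence function. Second, the guarantee covers functions listed before the evaluation fold is used, and does not cover models later trained on the completed data. Third, the lower bounds concern the Brier score and worst-case constructions. In particular, the design in Theorem 4 is artificial, and structured designs may permit many more features. We have not optimized the exponent $1/9$ or studied finite-sample performance numerically.

## Appendix

### Algorithm for computing a completion

Suppose that the laws $\hat F(\cdot\mid X_i)$ are supported on a finite grid $\mathcal B$, enlarged to contain $\infty$ and the observed times.

1. Mark each participant with $\Delta_i=0$ as undecided. Fix $\mu_i=\delta_{Y_i}$ for the others.
2. Minimize $\|n^{-1}\sum_i\delta_{X_i}\otimes\mu_i-H_n^*\|_{\mathcal F}$ over probability vectors $\mu_i$ on $\mathcal B\cap(Y_i,\infty]$ for the undecided participants.
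3. Select each undecided participant independently with probability $1/2$. For those selected, draw $\tilde T_i$ from $\mu_i$, fix $\mu_i=\delta_{\tilde T_i}$ and mark them as decided.
4. Return to item 2 until every participant is decided.

Item 2 is a linear program with $O(n|\mathcal B|)$ variables and $O(Mn|\mathcal B|)$ constraints. The expected number of rounds is $O(\log n)$. Section S1.5 verifies that the output obeys the same upper bounds as the completion in Step 2.

---

# Supplementary Material

## S1. Proofs of theorems

### S1.1. Additional notation

Let $\mathcal G$ be the class of indicators that defines $\|\cdot\|_{\mathcal F}$, and let $\mathcal H$ be its absolutely convex hull. Then $\|H\|_{\mathcal F}=\sup_{h\in\mathcal H}Hh$. By right-continuity, suprema over these classes can be restricted to countable subclasses. Infima over completions are universally measurable, and we take a universally measurable selection in Step 2.

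For a set $U$ in a normed space and real $k>0$, let $e_k(U)$ be the infimum of the radii for which at most $e^k$ balls cover $U$. In function spaces, the centers are bounded measurable functions. We repeatedly use the elementary inequality
$$\zeta(tr)\lesssim t^{1/9}\zeta(r)\qquad(t\ge1).\tag{S1}$$

### S1.2. Properties of the censoring model

In this subsection $x$ is fixed and suppressed.

**Lemma 1.** *Suppose that $\hat G(\tau)\ge\eta$. Let $T\sim F$ and $C\sim\Gamma$ be independent, with relative errors $a,b\le1/2$ as in Section 4.1. Then:*

*(a) the signed measure $E\hat K_Z-F$ has total variation at most $2ab/\eta$;*

*(b) for every bounded $h$, $\ E|(\hat K_Z-\nu_Z)h|\lesssim E\,\nu_Z|h-\nu_Zh|$.*

*Proof.* Write $m(u):=\hat F^uh$. We use the identity $\hat\Gamma((u,\infty])\hat W(du)=\hat\Gamma(du)/\hat G(u)$.

(a) Equation (1) can be written as
$$\hat K_Zh=\frac{\hat\nu_Zh}{\hat G(Y)}-\int_{(0,Y)}m\,d\hat W.$$
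Fix $T=t$ and average over $C\sim\hat\Gamma$. The first term has mean $h(t)+\int_{(0,t)}(m/\hat G)\,d\hat\Gamma$, and the integral has mean $\int_{(0,t)}(m/\hat G)\,d\hat\Gamma$. Hence $\hat K_Zh$ has mean $h(t)$.

Next fix $C$ and average over $T\sim\hat F$. Then $\hat\nu_Zh=E\{h(T)\mid Z\}$, and $E[1(Y>u)\{\hat\nu_Zh-m(u)\}]=0$ for each $u$. By (1), $\hat K_Zh$ has mean $\hat Fh$. Bilinearity now gives
$$E\hat K_Zh-Fh=\iint\hat K_Zh\ d(F-\hat F)\,d(\Gamma-\hat\Gamma),$$
which proves (a).

(b) Let $\hat E$ denote expectation under the fitted laws. By (1) and conditional Jensen's inequality,
$$\begin{aligned}\hat E|(\hat K_Z-\hat\nu_Z)h|&\le\int\hat E\{1(Y>u)|h(T)-m(u)|\}\,\hat W(du)\\&=\int\frac{\hat\Gamma(du)}{\hat G(u)}\int_{(u,\infty]}|h-m(u)|\,d\hat F\\&\le\eta^{-1}\hat E\,\hat\nu_Z|h-\hat\nu_Zh|.\end{aligned}$$
The true and fitted laws of $Z$ have density ratio in $[1/4,9/4]$, and $\hat\nu_Z\le3\nu_Z$. The latter implies that both $|\hat\nu_Zh-\nu_Zh|$ and $\hat\nu_Z|h-\hat\nu_Zh|$ are at most $6\nu_Z|h-\nu_Zh|$. The triangle inequality proves (b). ∎

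Part (b) says that the fluctuation of the one-step estimator is controlled by the freedom available in imputing censored times.

**Lemma 2.** *Suppose that $\hat S(\tau),\hat G(\tau)\ge\eta$. Let a law of $(Y,\Delta)$ have density within $\theta$ of one relative to the fitted law. If $\theta$ is small enough, depending on $\eta$, this law is generated by a pair $(F,\Gamma)$ with relative errors $O(\theta)$.*

*Proof.* On $(0,\tau]$, define the hazard $L(du):=\mathrm{pr}(Y\in du,\Delta=1)/\mathrm{pr}(Y\ge u)$, and let $S$ be its product-integral survival function. Then $dL/d\hat L=1+O(\theta)$ and $\hat L(0,\tau]\le1/\eta$. The Duhamel equation (Gill and Johansen, 1990) bounds $\sup|S-\hat S|$ by the total variation of $L-\hat L$. Hence $S/\hat S=1+O(\theta)$. Set
$$F(du):=S(u-)L(du),\qquad F\{\infty\}:=S(\tau),$$
$$\Gamma(du):=\frac{\mathrm{pr}(Y\in du,\Delta=0)}{S(u)},\qquad\Gamma\{\infty\}:=\frac{\mathrm{pr}(Y=\infty)}{S(\tau)}.$$
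These measures have relative errors $O(\theta)$. Since $d(1/S)=dL/S$, the product rule gives $d\{\mathrm{pr}(Y>u)/S(u)\}=-\Gamma(du)$. Thus $\Gamma$ is a probability law and $\mathrm{pr}(Y>u)=S(u)\Gamma((u,\infty])$. It follows that $(F,\Gamma)$ generates the given law. ∎

### S1.3. A maximal inequality

The first lemma applies Maurey's sampling argument, in the form used by Carl (1985).

**Lemma 3.** *For every probability measure $\mu$ and $\epsilon\in(0,1]$, the class $\mathcal G$ contains an $\epsilon$-net in $L_4(\mu)$ with at most $9M\epsilon^{-8}$ elements. Moreover, in $L_4(\mu)$,*
$$e_k(\mathcal H)\lesssim k^{-1/2}\zeta(M/k)\qquad(k>0).$$

*Proof.* For each $f$, group the thresholds $y$ according to the interval of length $\epsilon^4/2$ that contains $\mu(f\le y)$. Group the thresholds $t_0$ in the same way. There are at most $3\epsilon^{-4}$ groups of each kind. Indicators in the same pair of groups differ on a set of measure at most $\epsilon^4$. This proves the first claim.

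Next, let $U$ be the absolutely convex hull of $N$ functions of norm at most $\beta$. Each element of $U$ is the mean of a random function equal to zero or to a signed generator. Averaging $m$ independent copies gives expected fourth power of the error at most $48\beta^4/m^2$. There are at most $\binom{2N+m}m$ such averages, and
$$\log\binom{2N+m}m\le\min\big\{m\log(e+2eN/m),\ 2(2Nm)^{1/2}\big\}.$$
Take $m=\lfloor ck/\log(1+N/k)\rfloor$ for a small absolute constant $c$. The first entry of the minimum is at most $k$ when $k\le N$, and the second is at most $k$ when $k>N$. Using the single center zero if $m=0$, we obtain
$$e_k(U)\lesssim\beta\{\log(1+N/k)/k\}^{1/2}.\tag{S2}$$

Take $2^{-l}$-nets of $\mathcal G$ for $l=0,\dots,L$, and link each net element to a nearest element of the preceding net. Every $g\in\mathcal G$ is then within $2^{-L}$ of a sum whose $l$th term belongs to a fixed set of at most $9M2^{8l}$ functions of norm at most $2^{1-l}$. Apply (S2) to the hull of the $l$th set, with $k_l=k/\{(l+1)(l+2)\}$. Since $\sum_lk_l\le k$, adding the covers and letting $L\to\infty$ gives
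$$e_k(\mathcal H)\lesssim k^{-1/2}\sum_{l\ge0}2^{-l}(l+2)\big[\log\{1+9\cdot2^{8l}(l+2)^2M/k\}\big]^{1/2}.$$
Now use $\{\log(1+r)\}^{1/2}\lesssim\zeta(r)$ and (S1). The resulting series converges because $8/9<1$. ∎

Offset Rademacher processes with quadratic penalties were studied by Liang et al. (2015). We need a linear penalty.

**Lemma 4.** *Let $0\in U\subset[-B,B]^n$, with norm $(n^{-1}\sum_iu_i^4)^{1/4}$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. For $c\in(0,1]$,*
$$\mathrm{rms}\Big\{\sup_{u\in U}\sum_i(\varepsilon_iu_i-c|u_i|)\Big\}\lesssim1+\int_0^n(n/k)^{1/4}e_k(U)\,dk,$$
*with a constant depending only on $B$ and $c$.*

*Proof.* Taking positive or negative parts does not increase $e_k$. Treating the two parts separately, we may assume that $U\subset[0,B]^n$.

Let $\theta:=c/6$. For $\lambda>0$, define $N_u(\lambda):=\#\{i:|u_i-\lambda|\le\theta\lambda\}$ and
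$$\Xi_\lambda:=\sup_{u\in U}\Big\{\sum_{i:u_i>\lambda}(\varepsilon_i-\theta)-2N_u(\lambda)\Big\}\in[0,n].$$
We have
$$\int_0^\infty2N_u(\lambda)\,d\lambda=\frac{4\theta}{1-\theta^2}\sum_iu_i\le5\theta\sum_iu_i.$$
The supremum in the lemma is therefore at most $\int_0^B\Xi_\lambda\,d\lambda$.

Suppose that $k\in(0,n)$ satisfies $(n/k)^{1/4}e_k(U)<\theta\lambda$. Then there is a set $\mathcal V$ of at most $e^k$ vectors such that each $u\in U$ has some $v\in\mathcal V$ with $\sum_i|u_i-v_i|^4\le k(\theta\lambda)^4$. At most $k$ coordinates satisfy $|u_i-v_i|>\theta\lambda$. The sets $\{i:u_i>\lambda\}$ and $\{i:v_i>\lambda\}$ thus differ in at most $k+N_u(\lambda)$ places, and so
$$\Xi_\lambda\le2k+\max_{v\in\mathcal V}\sum_{i:v_i>\lambda}(\varepsilon_i-\theta).$$
Because $E\exp\{2\theta(\varepsilon_i-\theta)\}\le1$, the maximum exceeds $(k+t)/(2\theta)$ with probability at most $e^{-t}$. Hence $\mathrm{rms}(\Xi_\lambda)\lesssim1+k$.

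Let $k(\lambda)$ be the infimum of such $k$, or $n$ if there is none. In both cases $\mathrm{rms}(\Xi_\lambda)\lesssim1+k(\lambda)$. The function $k\mapsto(n/k)^{1/4}e_k(U)$ is nonincreasing, so
$$\int_0^\infty k(\lambda)\,d\lambda=\theta^{-1}\int_0^n(n/k)^{1/4}e_k(U)\,dk.$$
Minkowski's integral inequality completes the proof. ∎

### S1.4. Correction and rounding

**Lemma 5.** *Let $(\mu_i,K_i)$, $i=1,\dots,n$, be independent pairs of random measures on $\mathcal X\times\mathcal T$. Suppose that $\mu_i$ is a probability measure and that $K_i$ is signed, with total variation at most $B$. Suppose also that, for all bounded $h$,*
$$E\mu_ih=EK_ih,\qquad E|(K_i-\mu_i)h|\le B\,E\,\mu_i|h-\mu_ih|.$$
*Then, with a constant depending only on $B$,*
$$\mathrm{rms}\Big\{\min_{\tilde\mu_1,\dots,\tilde\mu_n}\Big\|\sum_i(\tilde\mu_i-K_i)\Big\|_{\mathcal F}\Big\}\lesssim n^{1/2}\zeta(M/n),$$
*where the minimum is over probability measures $\tilde\mu_i\le2\mu_i$.*

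*Proof.* Fix a realization. The admissible densities form a weakly compact convex subset of $\prod_iL_2(\mu_i)$. The expression $\sum_i(\tilde\mu_i-K_i)h$ is affine and weakly continuous in these densities, and linear in $h\in\mathcal H$. By the minimax theorem (Fan, 1953), the minimum and the supremum over $h$ can be exchanged.

Given $h$, let $s_i:=\mathrm{sign}(h-\mu_ih)$. The density $1-(s_i-\mu_is_i)/2$ is admissible, and it lowers $\mu_ih$ by $\mu_i|h-\mu_ih|/2$. The minimum in the lemma is therefore at most
$$\Xi:=\sup_{h\in\mathcal H}\sum_iw_i(h),\qquad w_i(h):=(\mu_i-K_i)h-\tfrac12\mu_i|h-\mu_ih|.$$

With $c:=1/(2B+1)$, the assumptions give $Ew_i+cE|w_i|\le0$. Let $\phi(w):=w+c|w|/2$. Then
$$w_i\le w_i-Ew_i-cE|w_i|=\phi(w_i)-E\phi(w_i)-\tfrac c2(|w_i|+E|w_i|).$$
Replace the expectations by an independent copy, using Jensen's inequality. Exchange each pair with its copy according to an independent uniform sign $\varepsilon_i$. Since $|\phi(w)|\le2|w|$, this yields
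$$\mathrm{rms}(\Xi)\le2\,\mathrm{rms}\Big[\sup_{h\in\mathcal H}\sum_i\big\{\varepsilon_i\phi(w_i(h))-\tfrac c4|\phi(w_i(h))|\big\}\Big].$$

Now condition on all $(\mu_i,K_i)$. For bounded $h$ and $h'$,
$$|\phi(w_i(h))-\phi(w_i(h'))|\le2(2\mu_i+|K_i|)|h-h'|.$$
Let $\mu$ be the probability measure proportional to $\sum_i(2\mu_i+|K_i|)$. By Hölder's inequality, the map $h\mapsto\{\phi(w_i(h))\}_{i\le n}$ is $2(B+2)$-Lipschitz from $L_4(\mu)$ to the norm of Lemma 4. The image of $\mathcal H$ contains zero and has coordinates bounded by $2(B+2)$. Lemmas 3 and 4 and (S1) give
$$\mathrm{rms}(\Xi)\lesssim1+n^{1/4}\int_0^nk^{-3/4}\zeta(M/k)\,dk\lesssim n^{1/2}\zeta(M/n),$$
since $3/4+1/9<1$. ∎

The next lemma is a rounding result of the kind introduced by Spencer (1985). Correcting a random point and iterating on the unresolved coordinates is also the strategy of Rothvoss (2017).

**Lemma 6.** *Let $\mu_1,\dots,\mu_n$ be probability measures on $\mathcal X\times\mathcal T$, concentrated on sets $A_1,\dots,A_n$. There are points $\omega_i\in A_i$ such that*
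$$\Big\|\sum_i(\delta_{\omega_i}-\mu_i)\Big\|_{\mathcal F}\lesssim n^{1/2}\zeta(M/n).$$

*Proof.* Select each index independently with probability $1/2$. For a selected index, draw $\omega_i$ from $\mu_i$ and put $\mu_i':=\delta_{\omega_i}$. Otherwise put $\mu_i':=\mu_i$. Then $E\mu_i'=\mu_i$, and
$$E|(\mu_i-\mu_i')h|=\tfrac12\mu_i|h-\mu_ih|=E\,\mu_i'|h-\mu_i'h|.$$
Lemma 5 thus applies to the pairs $(\mu_i',\mu_i)$ with $B=1$.

With probability at least $1/2$, at least half of the indices are selected. By Markov's inequality, some such realization admits corrections $\tilde\mu_i\le2\mu_i'$ with error $O\{n^{1/2}\zeta(M/n)\}$. These corrections are concentrated on $A_i$, and they are point masses at the selected indices.

Repeat the argument on the remaining indices. At most $n2^{-j}$ remain after $j$ rounds. By (S1), the total error is at most a constant times $n^{1/2}\zeta(M/n)\sum_{j\ge0}2^{-7j/18}$. ∎

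### S1.5. Upper bounds

Let $d(H)$ be the $\|\cdot\|_{\mathcal F}$-distance from $H$ to the set of completions.

**Lemma 7.** *If $\hat G(\tau\mid x)\ge\eta$ for all $x$ and $P\in\mathcal M(a,b)$, then*
$$\mathrm{rms}_P\{d(H_n^*)\}\lesssim ab+n^{-1/2}\zeta(M/n).$$

*Proof.* Condition on $X_1,\dots,X_n$, and let $\beta_i:=E(\hat K_{Z_i}\mid X_i)-F(\cdot\mid X_i)$. Set
$$\mu_i:=\delta_{X_i}\otimes\nu_{Z_i},\qquad K_i:=\delta_{X_i}\otimes(\hat K_{Z_i}-\beta_i).$$
These measures have equal means. Centering a random variable at most doubles its absolute mean, so Lemma 1(b) verifies the remaining hypothesis of Lemma 5. Each corrected measure $\tilde\mu_i\le2\mu_i$ is concentrated on pairs $(X_i,t)$ compatible with $Z_i$. Lemma 6 rounds these measures to a completion. By Lemma 1(a), restoring the terms $\beta_i$ adds at most $2ab/\eta$ to the normalized error. ∎

***Proof of Theorem 1.*** Let $H_n^\circ$ be the one-step estimator based on the true nuisances. Apply Lemma 7 with the fitted laws equal to the true laws and $a=b=0$. This gives $\mathrm{rms}\{d(H_n^\circ)\}\lesssim n^{-1/2}\zeta(M/n)$. By Step 2,
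$$\|\tilde H_n-H_n^*\|_{\mathcal F}\le d(H_n^\circ)+\|H_n^*-H_n^\circ\|_{\mathcal F}+1/n.$$

Consider the functions $z\mapsto(\hat K_z-K_{0,z})g(x,\cdot)$ for $g\in\mathcal G$. Their means are at most $r_{2,n}$ in absolute value. They have the envelope $\sup_t|(\hat K_z-K_{0,z})(0,t]|+1/n$. The kernels have bounded total variation, so Hölder's inequality and Lemma 3 bound the $L_2$ covering numbers of this class at radius $\epsilon\le1$ by $O(M\epsilon^{-8})$, under every law of $Z$. As the envelope is at least $1/n$, the uniform entropy integral relative to it is $O[\{\log(Mn)\}^{1/2}]$.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the root mean square of the supremum of an empirical process by a constant times this integral times the $L_2$ norm of the envelope. Hence
$$\mathrm{rms}(\|H_n^*-H_n^\circ\|_{\mathcal F})\lesssim r_{2,n}+(r_{1,n}+1/n)\{\log(Mn)/n\}^{1/2}.\qquad∎$$

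***Proof of Corollary 1.*** For any intervals $I$ and $I'$, we have $|H\{f(x)\in I,\ t\in I'\}|\le4\|H\|_{\mathcal F}$. With one argument fixed, the numerator and denominator kernels of the AUC and C-index are indicators of such rectangles. The two squared-error losses are mixtures of rectangle indicators, with total weight bounded in terms of $\tau$. Both $\tilde H_n$ and $H_n^*$ have bounded total variation. Replacing one argument at a time therefore gives
$$|V_1(f,\tilde H_n)-V_1(f,H_n^*)|+|V_2(\tilde H_n)-V_2(H_n^*)|\lesssim\|\tilde H_n-H_n^*\|_{\mathcal F},\tag{S3}$$
where the constant for survival time MSE also depends on $\tau$. The right side is $o_P(n^{-1/2})$ by Theorem 1.

The maximal inequality above, with a constant envelope, also gives $\|H_n^*-H_0\|_{\mathcal F}=o_P(1)$. Both denominators thus converge to $V_2(H_0)>0$, and the claim for the ratios follows. ∎

***Verification of the algorithm.*** Moving mass up to the next point of $\mathcal B$ preserves compatibility with the data and does not increase the distance to $H_n^*$. The first linear program therefore has value at most $d(H_n^*)$.

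Let $n_j$ participants be undecided after $j$ rounds. Given the past, the first paragraph of the proof of Lemma 6 and (S1) bound the next increase in the optimal value. Its root mean square is at most a constant times $n^{-1/2}\zeta(M/n)(n_j/n)^{7/18}$. Since $En_j\le n2^{-j}$, Jensen's and Minkowski's inequalities bound the total increase by $O\{n^{-1/2}\zeta(M/n)\}$ in root mean square. ∎

### S1.6. Lower bounds and minimax rates

The construction uses observations at which the one-step estimator assigns negative mass. Making these observations more frequent lowers the target, and a nonnegative estimator cannot reproduce this response in many directions at once.

Fix $\hat P=(\hat Q,\hat F,\hat\Gamma)$ with $\hat S(\tau\mid x),\hat G(\tau\mid x)\ge\eta$. Write $\hat H:=H_{\hat P}$, and let $\hat E$ denote expectation under sampling from $\hat P$. Set
$$\gamma:=\eta^2/2,\qquad\Lambda:=24/\gamma,\qquad\pi:=1/(\Lambda n).$$
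Let $N\le n$ be a power of two. Let $B_1,\dots,B_N\subset\mathcal X$ be disjoint sets of $\hat Q$-probability $\pi$, and put $q:=N\pi$. Suppose that a function $h:\mathcal X\times\mathcal T\to[0,1]$ and an observed-data event $A$ satisfy
$$\hat E\{1_A(Z)\,\hat K_Zh(X,\cdot)\mid X\in B_j\}\le-\gamma\qquad(j=1,\dots,N).\tag{S4}$$

For $\sigma\in\{-1,1\}^N$, write $\sigma(x):=\sum_j\sigma_j1_{B_j}(x)$ and $g_\sigma(x,t):=\sigma(x)h(x,t)$. With $\alpha_j:=\hat P(A,\ X\in B_j)$, define
$$\frac{dP_\sigma}{d\hat P}(z):=\frac{1+\epsilon\sigma(x)1_A(z)}{c_\sigma},\qquad c_\sigma:=1+\epsilon\sum_j\sigma_j\alpha_j.$$

**Lemma 8.** *There is $c_0>0$, depending only on $\eta$, for which the following holds. Let $0<\epsilon\le c_0\min(a,b)$, and let $J\ge N\exp(N\epsilon^2)$ be an integer. Then each $P_\sigma$ lies in $\mathcal M(a,b)$. Moreover, there is a set $\Sigma$ of at most $J+N$ sign vectors such that every probability-valued estimator satisfies*
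$$R:=\max_{\sigma\in\Sigma}\ \max_{P\in\{\hat P,P_\sigma\}}\mathrm{rms}_P\{(\tilde H-H_P)g_\sigma\}\ge\gamma\epsilon q/5.$$
*The set $\Sigma$ depends on $\hat P$ only through $\alpha_1,\dots,\alpha_N$.*

*Proof.* We first compute the change in the target. Given $X=x$, the density of $P_\sigma$ relative to $\hat P$ is within $2\epsilon$ of one, and it equals one outside $\bigcup_jB_j$. By Lemma 2, the nuisance errors are $O(\epsilon)$, so $P_\sigma\in\mathcal M(a,b)$ for small $c_0$. By Lemma 1(a) and (S4),
$$H_{P_\sigma}g_\sigma=E_{P_\sigma}\hat K_Zg_\sigma(X,\cdot)+O(\epsilon^2q)\le c_\sigma^{-1}(\hat Hg_\sigma-\gamma\epsilon q)+O(\epsilon^2q).$$
Here $|\hat Hg_\sigma|\le q\le1/\Lambda$, $|c_\sigma^{-1}-1|\le2\epsilon q$ and $c_\sigma^{-1}\ge2/3$. For small $c_0$, it follows that
$$(H_{P_\sigma}-\hat H)g_\sigma\le-\gamma\epsilon q/2.\tag{S5}$$

We next construct $\Sigma$. Let $n_j$ count the observations in $A$ with covariates in $B_j$. The sample likelihood ratio is
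$$L_\sigma=c_\sigma^{-n}\prod_j(1+\epsilon\sigma_j)^{n_j},\qquad\hat EL_\sigma^2\le(1+4\epsilon^2q)^n\le\exp(N\epsilon^2).$$
Give $\sigma$ the prior $\Pi(\sigma)\propto c_\sigma^n$, and define the data-dependent vector $w:=E_\Pi(L_\sigma\sigma)$. The prior cancels the normalizing constant, so the sum over $\sigma$ factorizes. Thus $w_j$ is a positive multiple of $(1+\epsilon)^{n_j}-(1-\epsilon)^{n_j}$.

Changing $\sigma_j$ from $-1$ to $1$ multiplies its prior weight by at most $(1+4\epsilon\pi)^n\le e^{4\epsilon/\Lambda}$. Consequently,
$$w_j\ge0,\qquad\hat Ew_j=E_\Pi\sigma_j\le\tanh(2\epsilon/\Lambda)\le2\epsilon/\Lambda.\tag{S6}$$

Draw $\sigma^1,\dots,\sigma^J$ independently from $\Pi$, and set $\bar w:=J^{-1}\sum_kL_{\sigma^k}\sigma^k$. Averaged over these draws, $\hat E\|\bar w-w\|_2^2$ is at most $N\exp(N\epsilon^2)/J\le1$. Fix a draw for which it is at most one. Let $\Sigma$ consist of these vectors and the rows of an $N\times N$ Hadamard matrix. This choice involves $\hat P$ only through the $\alpha_j$.

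Finally, given $\tilde H$, define $U_j:=(\tilde H-\hat H)(1_{B_j}h)$. Nonnegativity of $\tilde H$ gives $U_j\ge-\pi$. Parseval's identity for the Hadamard rows gives $\hat E\|U\|_2^2\le R^2$. By (S6) and the Cauchy–Schwarz inequality,
$$\hat E\langle\bar w,U\rangle\ge\hat E\langle w,U\rangle-R\ge-2\epsilon q/\Lambda-R.$$
By a change of measure and (S5),
$$\hat E\langle\bar w,U\rangle=\frac1J\sum_kE_{P_{\sigma^k}}(\tilde H-\hat H)g_{\sigma^k}\le R-\gamma\epsilon q/2.$$
Hence $2R\ge(1/2-1/12)\gamma\epsilon q$, which proves the lemma. ∎

Under Condition 2, we apply Lemma 8 with a nonatomic $\hat Q$, with $h=D$, and with $A=\{\Delta=1,Y\le\tau\}$. Since $\hat F^uD\ge\eta$, equation (1) gives
$$\hat K_ZD\le-\eta\{1/\hat G(Y\mid X)-1\}\quad\text{on }A.\tag{S7}$$
Therefore $\hat E(1_A\hat K_ZD\mid X)\le-\eta\int_{(0,\tau]}(1-\hat G)\,d\hat F\le-\eta^2$, which verifies (S4).

To pass to Brier scores, write $\ell_f:=(f-D)^2$. We have $\ell_{u+\sigma/4}-\ell_{u-\sigma/4}=\sigma(u-D)$, and so
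$$g_\sigma=(\ell_{1/2+\sigma/4}-\ell_{1/2-\sigma/4})-2(\ell_{1/4+\sigma/4}-\ell_{1/4-\sigma/4}).\tag{S8}$$
Each $\sigma\in\Sigma$ thus requires four prediction functions with values in $[0,1]$. The error for $g_\sigma$ is at most six times the largest of their root mean squared errors.

***Proof of Theorem 2.*** *Upper bounds.* By Lemma 1(a) and boundedness of the kernel, $V(f,H_n^*)$ has root mean squared error $O(n^{-1/2}+ab)$. By Lemma 7 and (S3), completion adds at most a constant times $ab+\{\log(2+M/n)/n\}^{1/2}$.

Drawing each $\tilde T_i$ independently from $\hat\nu_{Z_i}$ gives error $O(n^{-1/2}+a)$, because $|d\nu_Z/d\hat\nu_Z-1|\le4a$.

The nonnegative measure $H'$ with weights $\Delta_i/\{n\hat G(Y_i\mid X_i)\}$ at $(X_i,Y_i)$ has error $O(n^{-1/2}+b)$ for each function bounded by one. Normalize it, using any fixed law if $H'=0$. This changes each such integral by at most $|H'1-1|$, which is of the same order. The best of these three probability-valued estimators attains the stated bound.

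*Lower bound involving $M$.* If $M<64n$ or $\min(a,b)=0$, the term is absorbed by $n^{-1/2}$. Otherwise, let $N$ be the largest power of two not exceeding $n$, and take
$$J=\lfloor M/4\rfloor-N\ge M/8,\qquad\epsilon=\min\big[c_0\min(a,b),\ \{\log(M/(8n))/n\}^{1/2}\big].$$
Then $q\ge1/(2\Lambda)$. Lemma 8 and (S8) give $\mathcal R_n\gtrsim\epsilon$.

The remaining two bounds hold for arbitrary estimators of a single Brier score.

*Lower bound $n^{-1/2}$.* Choose $B$ with $\hat Q(B)=1/2$. Let $f=1/2$ on $B$ and $f=1\{\hat S(\tau\mid x)<1/2\}$ elsewhere. Under $\hat F$, the conditional expected loss is $1/4$ on $B$ and at least $1/2$ elsewhere. Consider the two covariate laws with densities $1\pm n^{-1/2}(2\cdot1_B-1)/4$ relative to $\hat Q$. Their Brier scores differ by order $n^{-1/2}$, and the sample laws have bounded Kullback–Leibler divergence. Le Cam's two-point inequality gives the bound.

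*Lower bound $ab$.* We use a mixture argument of the type in Robins et al. (2009). Let
$$u:=D(T)-\hat S(\tau\mid X),\qquad v:=1(C=\infty)-\hat G(\tau\mid X).$$
Partition $\mathcal X$ into $N'$ sets of equal $\hat Q$-probability, and give them independent uniform signs $\varsigma(x)$. For a small constant $c$, consider the laws
$$Q=\hat Q,\qquad dF=(1+ca\varsigma u)\,d\hat F,\qquad d\Gamma=(1+cb\varsigma v)\,d\hat\Gamma.$$
They lie in $\mathcal M(a,b)$. As $N'\to\infty$, their values of $H_PD$ converge in probability to $\hat HD$.

Their average $\bar P$ has density $1+c^2ab\,\hat E(uv\mid Z)$ relative to $\hat P$. By Lemma 2, it also lies in $\mathcal M(a,b)$. The mixture of the sample laws is within total variation distance $n^2/N'$ of $\bar P^n$, because the two agree unless two observations share a cell. By Lemmas 1(a) and 2,
$$(H_{\bar P}-\hat H)D=c^2ab\,\hat E(uv\hat K_ZD)+O(c^4a^2b^2).$$

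Let $k(t)$ be the value of $\hat K_ZD$ at $(Y,\Delta)=(t,1)$. The proof of Lemma 1(a) gives $\hat E(\hat K_ZD\mid X,T)=D(T)$, and hence
$$\hat E(uv\hat K_ZD\mid X)=\hat G(\tau\mid X)\,\hat E[u\{k(T)-D(T)\}\mid X].$$
At $T=\infty$, both $u$ and $k-D$ are nonnegative. For $T\le\tau$, we have $u\le-\eta$, and (S7) applies. The last display is therefore at least $\eta^4$.

For small $c$, the two hypotheses are separated by order $ab$. They become indistinguishable as $N'\to\infty$ with $n$ fixed. Since $V(0,H)=-HD$, the bound follows. ∎

***Proof of Theorem 3.*** Sufficiency follows from Lemma 7 and (S3).

For necessity, pass to a subsequence on which $M/n$ is bounded away from zero. Fix a large constant $t$. Let $N$ be the largest power of two with $N\le n$ and $12Ne^{t^2}\le M$. Set $J=\lceil Ne^{t^2}\rceil$ and $\epsilon=tN^{-1/2}$. Then $4(J+N)\le M$, and $q$ is bounded away from zero. Also, $\epsilon\le c_0\min(a,b)$ for large $n$.

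By Lemma 8, every probability-valued estimator has error at least
$$\frac{\gamma\epsilon q}5=\frac{\gamma t}{5\Lambda^{1/2}}\Big(\frac qn\Big)^{1/2}$$
for some $g_\sigma$ and some $P\in\{\hat P,P_\sigma\}$. Under either law, $H_n^*g_\sigma$ has variance $O(q/n)$ and bias $O(\epsilon^2q)$, with constants independent of $t$. This bias is $o(n^{-1/2})$.

For $t$ large enough, the triangle inequality gives $\mathrm{rms}_P\{(\tilde H-H_n^*)g_\sigma\}\ge(q/n)^{1/2}$ for all large $n$. By (S8), $n^{1/2}\mathcal E_n\ge q^{1/2}/6$ along the subsequence. ∎

***Proof of Theorem 4.*** For any $P$, the projection property of conditional means gives
$$\psi_s(P)-\hat\psi_s(H_P)=E_P\big[E_P\{D(T)\mid X_s\}-\hat f_s(X)\big]^2-\{E_PD(T)-\hat f_\emptyset\}^2.$$
On $\mathcal M_n$, the density of $H_P$ relative to $\hat H$ is $1+O(n^{-1/4})$. The display is therefore $O(n^{-1/2})$, uniformly in $s$. Both upper bounds now follow from Lemmas 1(a) and 7 and (S3). For the lower bound, it suffices to consider estimation of $\hat\psi_s(H_P)$, since $p\to\infty$.

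Take $\eta=1/8$, and let $N$ be the largest power of two not exceeding $n$. Let $\xi\in\{0,\dots,N\}$ satisfy $\mathrm{pr}(\xi=j)=\pi$ for $j\ge1$, and let $\beta$ be an independent uniform sign. Under $\hat P$, let $T=\infty$ with probability $1/2+\beta/4$ and $T=\tau$ otherwise. Let $C$ be independent and uniform on $\{\tau/2,\infty\}$. Set
$$B_j=\{\xi=j\},\qquad h=\tfrac12+\beta(D-\tfrac12),\qquad A=\{\beta=1,\Delta=1,Y=\tau\}.$$
Then $\alpha_j=\pi/16$, and (S7) implies (S4).

Let $\mathcal A$ be the family of subsets of $\{1,\dots,p\}$ of size $\lfloor p/2\rfloor$, so that $|\mathcal A|\ge2^p/(p+1)$. Put $J=\lfloor|\mathcal A|/2\rfloor-N$. The lower bound on $p$ gives $\log(J/N)\gtrsim p$. Since $p\le n^{1/2}$, Lemma 8 applies with $a=b=n^{-1/4}$ and $\epsilon=c(p/n)^{1/2}$, for a small $c$ depending on $\kappa$. Reducing $c$ if necessary ensures that each $P_\sigma$ lies in $\mathcal M_n$.

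Because $\Sigma$ depends only on the $\alpha_j$, we may construct the features after choosing it. For each $\sigma\in\Sigma$, assign the sets $\{j:\sigma_j=1\}$ and $\{j:\sigma_j=-1\}$ to two unused members of $\mathcal A$. Call the set assigned to $s$ by the name $I_s$, taking $I_s=\emptyset$ if there is none. Define $\chi_s:=\beta1(\xi\in I_s)$.

We use additive secret sharing, as in Ito et al. (1987). Independently for each $s\in\mathcal A$, split $\chi_s$ into shares indexed by $s$, uniform modulo 3 subject to having sum $\chi_s$. Likewise, split a code for $(\xi,\beta)$ into $p$ shares modulo $2(N+1)$. Let $X_j$ be an integer encoding all shares with index $j$.

The full vector $X$ determines $(\xi,\beta)$. For $s\in\mathcal A$, the subvector $X_s$ holds all shares of $\chi_s$ and misses at least one share of every other secret. It therefore determines $\chi_s$ and is independent of $(\xi,\beta)$ given $\chi_s$. Hence $\hat f_s=1/2+\chi_s/4$ and $\hat f_\emptyset=1/2$, so that
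$$\hat\psi_s(H)=H\big\{1(\xi\in I_s)\,(h/2-5/16)\big\}.$$
If $s^+$ and $s^-$ are the groups assigned to $\sigma$, then
$$Hg_\sigma=2\hat\psi_{s^+}(H)-2\hat\psi_{s^-}(H)+\tfrac58\int\sigma(x)\,H(dx,dt).$$
When $\tilde H$ has the empirical covariate marginal, the last term has root mean squared error at most $n^{-1/2}$. Lemma 8 gives an error of order at least $(p/n)^{1/2}$ on the left, for some $\sigma$ and some $P\in\mathcal M_n$. As $p\to\infty$, one of the two importance estimates must have an error of that order. ∎
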